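# Laplace Transform Based Norm Convergence of the Trotter Formula for Sectorial Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

Splitting methods approximate a semigroup by alternating simpler ones. For nonnegative self-adjoint $A,B$ with form sum $H$, Trotter's formula is known to converge in operator norm at the rate $n^{1-2\alpha}$ under two hypotheses: $D(H^\alpha)\subset D(A^\alpha)\cap D(B^\alpha)$ for some $\alpha\in(1/2,1)$, and one form domain contains the other. Whether the second, asymmetric hypothesis can be removed or made symmetric was left open. We settle this question by comparing a Laplace sum over all time-lags with the resolvent. The hypothesis cannot be removed: convergence can fail when the first hypothesis holds for every $\alpha<1$. It can be replaced by a symmetric condition on the form domains, which we prove necessary and sufficient. Our error bounds extend to any number of non-self-adjoint sectorial generators. For operator sums they give the sharp rate $n^{-1/2}$, and the sharp rate $n^{-1}$ when the adjoint is also an operator sum.

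## 1 Introduction

Markov semigroups are often simulated by splitting the generator into parts, such as diffusion, transport and killing, and running each part in turn for a short time-lag. Trotter (1959) and Kato (1978) showed that such products converge strongly under very general assumptions.

Strong convergence does not control spectra. A scheme can converge strongly and still have a spurious slow mode at every time-lag. Convergence in operator norm excludes this, but it is delicate, because the generators are unbounded and their commutators need not exist.

We approach the problem with a resolvent comparison resembling one that Kostic et al. (2025) used to learn generators from data. They combine transfer operators at all multiples of a small time-lag into a quadrature of the Laplace transform. They then compare this sum with the resolvent, using sectoriality and Crouzeix's theorem. We write our approximate resolvent as such a sum of the inexact transfer operators produced by splitting, and show that it determines the error of the product formula.

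**Related work.** Norm convergence was first proved by Rogava (1993). When $A$, $B$ and the operator sum $A+B$ are self-adjoint, Ichinose & Tamura (2001) obtained the rate $n^{-1/2}$, and Ichinose et al. (2001) the optimal rate $n^{-1}$. For form sums, Neidhardt & Zagrebnov (1999b) introduced conditions on fractional powers. Tamura (2000) showed that the exponent $2\alpha-1$ cannot be improved, and that norm convergence can fail without such conditions. Ichinose et al. (2004) proved the rate $n^{1-2\alpha}$ assuming

$$D(H^\alpha)\subset D(A^\alpha)\cap D(B^\alpha)\quad\text{and}\quad D(A^{1/2})\subset D(B^{1/2}).\tag{1}$$

The survey of Ichinose & Tamura (2009) asks whether (1) can be made symmetric in $A$ and $B$. We are not aware of a later solution.

Less is known without self-adjointness. To our knowledge, the best general Hilbert space rates are those of Cachia et al. (2001; 2002). They require $A$ to be self-adjoint and $B$ to have $A$-bound below one, and they lose a logarithm. These results are recalled for comparison only, and none is used in our proofs.

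Several of our tools are classical. Resolvent criteria for product formulas go back to Chernoff (1968), with norm versions by Neidhardt & Zagrebnov (1999a) and Cachia & Zagrebnov (2001). Estimates of $F^n-e^{n(F-I)}$ appear in the latter paper and in Paulauskas (2004). Our bound on the numerical range of a product adapts the argument of Delyon & Delyon (1999) for projections. The duality step is the Aubin–Nitsche argument (Ciarlet, 1978).

**Contributions.** We show that the second condition in (1) cannot be dropped, even for a reversible Markov generator plus a potential (Theorem 6.1). We identify its exact symmetric replacement (Theorem 5.4). We prove error bounds for sectorial generators with no smallness assumption and no logarithm (Theorem 5.2 and Corollary 5.3). We also obtain the rate $n^{-1}$ for accretive perturbations such as transport (Theorem 5.5).

## 2 Background

We work in a complex Hilbert space $\mathcal H$. The symbol $\lesssim$ hides constants that may depend on the operators and exponents, but not on times, shifts, $n$ or vectors.

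**Sectorial generators.** We call $A$ *sectorial* if it is the operator of a densely defined closed form $a$ with
$$|\operatorname{Im}a(u,u)|\le\tan\theta\; a[u],\qquad a[u]:=\operatorname{Re}a(u,u)\ge0,$$
for some $\theta<\pi/2$. The following facts are standard (Kato, 1995; Haase, 2006). The adjoint $A^*$ is sectorial with the same $a[\cdot]$, and $|a(u,v)|\lesssim a[u]^{1/2}a[v]^{1/2}$. The semigroup $e^{-sA}$ is analytic and contractive. For $\gamma\in[0,1]$ and $s,\mu>0$,

$$\|A^\gamma e^{-sA}\|\lesssim s^{-\gamma},\qquad \|A^\gamma(\mu+A)^{-1}\|\lesssim\mu^{\gamma-1}.\tag{2}$$

**Numerical range.** For bounded $F$, let $W(F)=\{\langle Fx,x\rangle:\|x\|=1\}$. Crouzeix & Palencia (2017) proved that every entire function $f$ satisfies

$$\|f(F)\|\le(1+\sqrt2)\sup\nolimits_{W(F)}|f|.\tag{3}$$

**Energy at a time-lag.** For $\tau>0$ and $x\in\mathcal H$, define the seminorm

$$|x|_A^2=\inf_{v\in D(a)}\big(a[v]+\tau^{-1}\|x-v\|^2\big).\tag{4}$$

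This is a rescaled Peetre $K$-functional, and we suppress $\tau$ in the notation. Clearly $|x|_A\le\tau^{-1/2}\|x\|$. For self-adjoint $A$, the spectral theorem gives $|x|_A^2=\langle A(I+\tau A)^{-1}x,x\rangle$.

**Example 2.1 (Coordinate splitting).** On $L^2(\mathbb T^d)$, let $A_j=-\partial_j\sigma_j\partial_j-b_j\partial_j+c$, with smooth real $b_j$, smooth $\sigma_j>0$ and large $c$. Each $A_j$ is sectorial and none dominates the others. Their sum and its adjoint both have domain $H^2(\mathbb T^d)$.

**Example 2.2 (Non-reversible Langevin dynamics).** On $L^2(\mathbb T^d,e^{-U}dx)$, let $A=I-\Delta+\nabla U\cdot\nabla$ and $B=-b\cdot\nabla$, with $U,b$ smooth and $\operatorname{div}(be^{-U})=0$. Then $B$ is skew-adjoint and has $A$-bound zero.

## 3 Problem formulation

Let $A_1,\dots,A_m$ be sectorial, with $V=\bigcap_jD(a_j)$ dense. Let $H$ be the operator of the form $h=\sum_ja_j$ on $V$. One step of the scheme is
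$$F=F(\tau)=e^{-\tau A_m}\cdots e^{-\tau A_1}.$$
This includes the Lie product $e^{-\tau B}e^{-\tau A}$ and the Strang product $e^{-\tau B/2}e^{-\tau A}e^{-\tau B/2}$.

Adding $\omega I$ to every $A_j$ multiplies both $F(t/n)^n$ and $e^{-tH}$ by $e^{-m\omega t}$. Except in Theorem 6.1, we therefore assume $a_j[u]\ge\omega\|u\|^2$ for some $\omega>0$, and study
$$\mathcal E_n=\sup_{t>0}\|F(t/n)^n-e^{-tH}\|.$$
A bound on $\mathcal E_n$ gives the same rate for the unshifted operators on bounded time intervals.

## 4 Approach and main results

The resolvent is the Laplace transform $R_\mu=(\mu+H)^{-1}=\int_0^\infty e^{-\mu t}e^{-tH}dt$. We discretize the integral and replace $e^{-k\tau H}$ by $F^k$:

$$\widetilde R_\mu=\sum_{k\ge0}\frac{\tau}{(1+\mu\tau)^{k+1}}F^k=(\mu+S)^{-1},\qquad S=\frac{I-F}{\tau}.\tag{5}$$

We show that $S$ is sectorial uniformly in $\tau$, and that $\operatorname{Re}\langle Sx,x\rangle$ is comparable to $|x|_\Sigma^2$, where
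$$|x|_\Sigma=\sum\nolimits_j|x|_{A_j}.$$

The scheme thus dissipates the energy $|x|_\Sigma^2$, while the true dynamics dissipates $|x|_H^2$. We always have $|x|_\Sigma\lesssim|x|_H$. The reverse inequality can fail, because a vector can be close to each form domain and far from their intersection. Our results show that, for self-adjoint operators satisfying the first condition in (1), this is the only obstruction to uniform norm convergence.

## 5 Convergence guarantees

For $\alpha,\beta\in[1/2,1]$, we use the following assumptions.

- **(RC$_\alpha$)** *Regularity.* $D(H^\alpha)\subset\bigcap_jD(A_j^\alpha)$.
- **(RC$^*_\beta$)** *Adjoint regularity.* $D(H^{*\beta})\subset\bigcap_jD(A_j^{*\beta})$.
- **(CF)** *Compatible forms.* $|x|_H\lesssim|x|_\Sigma$ for all $x\in\mathcal H$ and $\tau>0$.

By convention, (RC$_{1/2}$) and (RC$^*_{1/2}$) impose no condition. Assumption (CF) is symmetric in the factors. By the closed graph theorem, it depends only on their form domains.

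We start with the link between the product formula and the Laplace sum.

**Proposition 5.1.** *For $t=n\tau$ and $\mu=1/t$,*
$$\|F^n-e^{-tH}\|\lesssim n^{-1}+\mu\|\widetilde R_\mu-R_\mu\|.\tag{6}$$
*Conversely, if $H$ is self-adjoint, then for all $\mu,\tau>0$,*
$$\mu\|\widetilde R_\mu-R_\mu\|\le\mu\tau+\sum_{k\ge1}\frac{\mu\tau}{(1+\mu\tau)^{k+1}}\,\mathcal E_k.\tag{7}$$

**Theorem 5.2.** *Under (RC$_\alpha$), (RC$^*_\beta$) and (CF), we have $\mathcal E_n\lesssim n^{1-\alpha-\beta}$.*

*Proof sketch.* The error $(\widetilde R_\mu-R_\mu)f$ solves an equation whose right-hand side is the residual $(H-S)R_\mu f$. Regularity bounds this residual in the dual of $|\cdot|_H$, and (CF) makes $S$ coercive for $|\cdot|_H$. Duality then gives $\mu\|\widetilde R_\mu-R_\mu\|\lesssim(\mu\tau)^{\alpha+\beta-1}$, and (6) applies. Appendix B contains the full proof. $\square$

**Corollary 5.3.** *(CF) holds if one form domain is contained in all the others. It also holds under (RC$_1$). Consequently, if $H$ is the operator sum $A_1+\dots+A_m$, then*
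$$\mathcal E_n\lesssim n^{-1/2}.$$
*If in addition (RC$^*_\beta$) holds, then $\mathcal E_n\lesssim n^{-\beta}$. In particular, $\mathcal E_n\lesssim n^{-1}$ when $H^*=A_1^*+\dots+A_m^*$ as well.*

The last case covers Example 2.1. For self-adjoint operators, (CF) is exactly the right condition.

**Theorem 5.4.** *Let $A,B\ge\omega I$ be self-adjoint and satisfy (RC$_\alpha$) for some $\alpha\in(1/2,1]$. For either the Lie or the Strang product, the following are equivalent:*

1. $\mathcal E_n\to0$;
2. $\mathcal E_n\lesssim n^{1-2\alpha}$;
3. $|x|_H\lesssim|x|_A+|x|_B$ *for all $x$ and $\tau$.*

The method also allows a non-sectorial factor, as in Example 2.2. Recall that $B$ is *m-accretive* if $-B$ generates a contraction semigroup.

**Theorem 5.5.** *Let $A\ge\omega I$ be self-adjoint and $B$ m-accretive, with $D(A)\subset D(B)\cap D(B^*)$. Suppose that $H=A+B$ and $A+B^*$ are m-accretive on $D(A)$, as they are when both relative bounds are below one. Then the Lie product, in either order, satisfies $\mathcal E_n\lesssim n^{-1}$.*

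**Comparison to other approaches.** Table 1 compares Theorem 5.2 with earlier bounds for exponential products.

| Aspect | Ichinose et al. (2001) | Ichinose et al. (2004) | Cachia et al. (2001; 2002) | This work |
|---|---|---|---|---|
| Factors | self-adjoint | self-adjoint | self-adjoint $A$, accretive $B$ | sectorial |
| Regularity | $\alpha=\beta=1$ | $\alpha=\beta\in(\frac12,1)$ | $\alpha=1$, $\beta\le1$ | $\alpha,\beta\in[\frac12,1]$ |
| Further hypothesis | none | nested form domains | $A$-bound below one | (CF), automatic if $\alpha=1$ |
| Error | $n^{-1}$ | $n^{1-2\alpha}$ | $n^{-\beta}\ln n$ | $n^{1-\alpha-\beta}$ |

*Table 1. Operator norm error bounds for the Trotter formula.*

## 6 Counterexamples

**A trap missed at every time-lag.** We construct a birth–death chain that reaches a killing site quickly but spends almost no time there.

**Theorem 6.1.** *There are a self-adjoint Markov generator $-A$ on a countable set and a potential $B\ge0$, with form sum $H$, such that $D(H^\alpha)\subset D(A^\alpha)\cap D(B^\alpha)$ for every $\alpha\in[1/2,1)$, while the Lie and Strang products satisfy*
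$$\|F(t/n)^n-e^{-tH}\|\ge1\qquad\text{for all }t>0,\ n\ge1.$$

*Proof.* All constants below are independent of $N\ge2$. Put $\pi_k=k^{-2}$ and $c_k=4^k\pi_k$. On $\ell^2(\{1,\dots,N\},\pi)$, define $A_N$ and $B_N$ by
$$a_N[u]=\sum_{k=1}^{N-1}c_k|u_k-u_{k+1}|^2,\qquad b_N[u]=c_N|u_N|^2.$$
Let $H_N=A_N+B_N$ and $\Lambda=\operatorname{diag}(4^k)$.

For $X\in\{A_N,B_N,H_N\}$, the matrix of $X\Lambda^{-1}$ in the orthonormal coordinate basis is tridiagonal with uniformly bounded entries. Hence $X^2\lesssim\Lambda^2$. The Löwner–Heinz inequality gives
$$\|X^\gamma\Lambda^{-\gamma}\|\lesssim1,\qquad0\le\gamma\le1.\tag{8}$$

With $u_{N+1}=0$, the equation $H_Nu=f$ is equivalent to $c_j(u_j-u_{j+1})=\sum_{l\le j}\pi_lf_l$ for all $j\le N$. The $(k,l)$ entry of $H_N^{-1}$ in the same basis is therefore
$$\frac1{kl}\sum_{j=\max(k,l)}^Nj^24^{-j}\lesssim(1+|k-l|)\,4^{-\max(k,l)}.$$

Fix $\alpha\in[1/2,1)$. The entries of $\Lambda^\alpha H_N^{-1}\Lambda^{1-\alpha}$ are $\lesssim(1+|k-l|)4^{-(1-\alpha)|k-l|}$, so Schur's test bounds its norm. Together with (8), this bounds
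$$\Lambda^\alpha H_N^{-\alpha}=\big(\Lambda^\alpha H_N^{-1}\Lambda^{1-\alpha}\big)\big(\Lambda^{\alpha-1}H_N^{1-\alpha}\big).$$
Using (8) again, we obtain
$$\|A_N^\alpha H_N^{-\alpha}\|+\|B_N^\alpha H_N^{-\alpha}\|\le C_\alpha.\tag{9}$$
The bound on $\Lambda^{1/2}H_N^{-1/2}$ also gives $H_N\ge cI$ for some $c>0$.

Set $A=\bigoplus_NNA_N$ and $B=\bigoplus_NNB_N$, so that $H=\bigoplus_NNH_N$. Since (9) is invariant under scaling, the domain inclusions hold.

Let $\mathbf 1$ be the constant function on block $N$. It has norm at least one and is fixed by $e^{-sA}$. Moreover, $\|e^{-sB}\mathbf 1-\mathbf 1\|\le\pi_N^{1/2}=1/N$ for every $s$. Thus
$$\|F^n\mathbf 1-\mathbf 1\|\le 2n/N,\qquad\|e^{-tH}\mathbf 1\|\le e^{-cNt}\|\mathbf 1\|.$$
Letting $N\to\infty$ proves the claim. $\square$

**The role of the adjoint.** The rate $n^{-1}$ for self-adjoint operator sums does not extend to all sectorial ones.

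**Proposition 6.2.** *The rate $n^{-1/2}$ in Corollary 5.3 is sharp.*

*Proof.* On $\bigoplus_{k\ge1}\mathbb C^2$, take
$$A=I+\bigoplus_k\begin{pmatrix}0&0\\0&k\end{pmatrix},\qquad B=I+\bigoplus_k\begin{pmatrix}0&\sqrt k\\0&k\end{pmatrix}.$$
The inequality $2\sqrt k|u_1u_2|\le|u_1|^2+k|u_2|^2$ shows that $B$ is sectorial, with $b[u]\ge\|u\|^2/2$. On block $k$ we have $Hu=(2u_1+\sqrt k\,u_2,\,(2+2k)u_2)$. Hence $\|Au\|+\|Bu\|\lesssim\|Hu\|$ uniformly in $k$, and $H$ is the operator sum.

Take $t=1$ and $k=n$. The upper right entries of $e^{-H}$ and $(e^{-B/n}e^{-A/n})^n$ are, respectively,
$$-\frac{e^{-2}(1-e^{-2n})}{2\sqrt n}\qquad\text{and}\qquad-\frac{e^{-2}(1-e^{-2n})}{(e+1)\sqrt n}.$$
Therefore $\mathcal E_n\gtrsim n^{-1/2}$. $\square$

## 7 Conclusion

Comparing a Laplace sum over time-lags with the resolvent settles the question of symmetric hypotheses for the Trotter formula. Under fractional regularity, a self-adjoint scheme either converges at the rate $n^{1-2\alpha}$ or does not converge uniformly in time, and the form domains decide which. The error bounds extend to sectorial generators. Two limitations remain: we prove necessity of (CF) only for two self-adjoint operators, and we prove sharpness for $\alpha\ne\beta$ only at $(\alpha,\beta)=(1,1/2)$.

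# Supplementary Material

Appendix A establishes the energy estimates and Proposition 5.1. Appendix B proves the error bounds. Appendix C proves Theorem 5.4.

## A Sectoriality of the scheme

### A.1 Energy estimates

**Lemma A.1.** *Let $A$ be sectorial and $T_s=e^{-sA}$. Then:*

- (i) $\|x-T_sx\|+\|x-T_s^*x\|\lesssim\tau^{1/2}|x|_A$ *for* $0\le s\le\tau$;
- (ii) $|\langle x-T_\tau x,y\rangle|\lesssim\tau|x|_A|y|_A$;
- (iii) $\tau|x|_A^2\lesssim\|x\|^2-\|T_\tau x\|^2$.

*Proof.* We use the energy identity
$$D:=\|x\|^2-\|T_\tau x\|^2=2\int_0^\tau a[T_rx]\,dr$$
and its analogue for $T_r^*$. Put $\bar x=\tau^{-1}\int_0^\tau T_rx\,dr$. Then $\bar x\in D(A)$ and $\tau A\bar x=x-T_\tau x$.

(i) For $v\in D(a)$, the Cauchy–Schwarz inequality gives
$$|\langle v-T_sv,y\rangle|=\Big|\int_0^sa(v,T_r^*y)\,dr\Big|\lesssim\tau^{1/2}a[v]^{1/2}\|y\|.$$
Add $\|(I-T_s)(x-v)\|\le2\|x-v\|$ and minimize over $v$. The adjoint is treated in the same way.

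(ii) For $w\in D(a)$, write $\langle A\bar x,y\rangle=a(\bar x,w)+\langle A\bar x,y-w\rangle$. Using (i) and minimizing over $w$,
$$|\langle A\bar x,y\rangle|\lesssim\big(a[\bar x]^{1/2}+|x|_A\big)|y|_A.$$
By (i), $|\bar x|_A\le|x|_A+\tau^{-1/2}\|x-\bar x\|\lesssim|x|_A$. Taking $y=\bar x$ therefore gives $a[\bar x]\lesssim|x|_A^2$. Substituting this back proves (ii).

(iii) For $s\le\tau$,
$$|\langle x-T_sx,y\rangle|=2\Big|\int_0^{s/2}a(T_rx,T_r^*y)\,dr\Big|\lesssim D^{1/2}\|y\|.$$
Hence $\|x-\bar x\|^2\lesssim D$. Jensen's inequality gives $a[\bar x]\le D/(2\tau)$. Take $v=\bar x$ in (4). $\square$

Write $P_j=e^{-\tau A_j}$. Telescoping twice gives
$$\tau S=\sum_j(I-P_j)-\sum_{i<j}(I-P_j)P_{j-1}\cdots P_{i+1}(I-P_i).\tag{10}$$

**Lemma A.2.** *For all $x,y\in\mathcal H$,*
$$|\langle Sx,y\rangle|\lesssim|x|_\Sigma|y|_\Sigma,\qquad\tau|x|_\Sigma^2\lesssim\|x\|^2-\|Fx\|^2\le2\tau\operatorname{Re}\langle Sx,x\rangle.\tag{11}$$

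*Proof.* The first bound follows from (10) and Lemma A.1(i)–(ii).

Put $x_0=x$ and $x_j=P_jx_{j-1}$. Then $D=\|x\|^2-\|Fx\|^2$ is the sum of the nonnegative numbers $\|x_{j-1}\|^2-\|x_j\|^2$. Lemma A.1(iii) gives $\tau|x_{j-1}|_{A_j}^2\lesssim D$, and (i) then gives $\|x_j-x_{j-1}\|^2\lesssim D$. Consequently,
$$|x|_{A_j}\le|x_{j-1}|_{A_j}+\tau^{-1/2}\|x-x_{j-1}\|\lesssim(D/\tau)^{1/2}.$$
Finally, $2\tau\operatorname{Re}\langle Sx,x\rangle=D+\|x-Fx\|^2$. $\square$

### A.2 Proof of Proposition 5.1

Let $w=\langle Fx,x\rangle$ with $\|x\|=1$. By (11), there is a constant $K$, independent of $\tau$, such that
$$d:=|1-w|\le K(1-|w|).\tag{12}$$
Both $|w|$ and $|e^{w-1}|$ are then at most $e^{-d/K}$, and $|w-e^{w-1}|\le d^2/2$. Hence
$$|w^n-e^{n(w-1)}|\le nd^2e^{-(n-1)d/K}\lesssim n^{-1}.$$
By (3), $\|F^n-e^{-tS}\|\lesssim n^{-1}$.

Inequality (12) also gives $|1-w|\le K\operatorname{Re}(1-w)$. So the numerical ranges of $S$ and $H$ lie in a sector of half-angle $\theta_1<\pi/2$ that does not depend on $\tau$. Fix $\theta_2\in(\theta_1,\pi/2)$, and let $\Gamma$ be the boundary of $\{|z|\le\mu\}\cup\{|\arg(-z)|\le\theta_2\}$. On $\Gamma$ we have $|z|\ge\mu$, and both $(z+S)^{-1}$ and $(z+H)^{-1}$ have norm $\lesssim1/|z|$. The outer factors in
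$$(z+S)^{-1}-(z+H)^{-1}=\big[(\mu+S)(z+S)^{-1}\big](\widetilde R_\mu-R_\mu)\big[(\mu+H)(z+H)^{-1}\big]$$
are therefore uniformly bounded on $\Gamma$. Inverting the Laplace transform along $\Gamma$ gives
$$\|e^{-tS}-e^{-tH}\|\lesssim\|\widetilde R_\mu-R_\mu\|\int_\Gamma|e^{tz}|\,|dz|\lesssim\mu\|\widetilde R_\mu-R_\mu\|.$$
This proves (6). The argument used only (11) and the sectoriality of $H$.

For (7), replace $F^k$ by $e^{-k\tau H}$ in (5). The error of this replacement is bounded by the series in (7). The resulting sum is the function $1/(\mu+s_\tau)$ of $H$, where $s_\tau=(1-e^{-\tau s})/\tau$. Since $s/(1+\tau s)\le s_\tau\le s$,
$$0\le\frac1{\mu+s_\tau}-\frac1{\mu+s}\le\frac1{s_\tau}-\frac1s\le\tau.\qquad\square$$

## B Error bounds

### B.1 Consistency

For $\alpha\in(1/2,1]$, put $[u]_\alpha=\sum_j\|A_j^\alpha u\|$ on $\bigcap_jD(A_j^\alpha)$. Put $[u]_{1/2}=h[u]^{1/2}$ on $V$. Define $[v]_\beta^*$ in the same way from the adjoints.

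**Lemma B.1.** *If $[u]_\alpha$ and $[v]^*_\beta$ are defined, then $u,v\in V$ and*
$$|h(u,v)-\langle Su,v\rangle|\lesssim\tau^{\alpha+\beta-1}[u]_\alpha[v]_\beta^*.\tag{13}$$
*If moreover $u\in D(H)$, then for every $y\in\mathcal H$,*
$$|\langle(H-S)u,y\rangle|\lesssim\big(\tau^{\alpha-1/2}[u]_\alpha+\tau^{1/2}\|Hu\|\big)|y|_H.\tag{14}$$

*Proof.* Fix $A=A_j$ and $T_s=e^{-sA}$. By (2), $a[T_sy]+a[T_s^*y]\lesssim s^{-1}\|y\|^2$. We also have
$$\|AT_su\|\lesssim s^{\alpha-1}[u]_\alpha.\tag{15}$$
For $\alpha>1/2$ this follows from (2). For $\alpha=1/2$ it follows from $\langle AT_su,y\rangle=a(u,T_s^*y)$.

Integrating (15) gives $\|(I-P_j)u\|\lesssim\tau^\alpha[u]_\alpha$. By (10), $\|Su\|\lesssim\tau^{\alpha-1}[u]_\alpha$. The same estimates hold for $v$ and the adjoints, with exponent $\beta$.

If $\alpha>1/2$, the derivative $\frac{d}{ds}T_su=-T_{s/2}AT_{s/2}u$ has form norm $\lesssim s^{\alpha-3/2}[u]_\alpha$, which is integrable at zero. Since the form is closed, $u\in D(a)$ and $T_su\to u$ in form norm as $s\to0$. Likewise $v\in D(a)$.

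For $\alpha=\beta=1/2$, (13) follows from (11) and $|u|_\Sigma\lesssim h[u]^{1/2}$. Otherwise, passing to adjoints if necessary, assume $\alpha>1/2$. The function $\varphi(s)=\langle T_su,v\rangle$ satisfies $\varphi'(0+)=-a(u,v)$ and
$$|\varphi''(s)|=|\langle AT_{s/2}u,A^*T_{s/2}^*v\rangle|\lesssim s^{\alpha+\beta-2}[u]_\alpha[v]^*_\beta.$$
Since $\alpha+\beta>1$, we can integrate twice to get
$$\big|a_j(u,v)-\tau^{-1}\langle(I-P_j)u,v\rangle\big|\lesssim\tau^{\alpha+\beta-1}[u]_\alpha[v]^*_\beta.$$
Each cross term in (10) contributes at most $\tau^{-1}\|(I-P_i)u\|\,\|(I-P_j^*)v\|$, which obeys the same bound. This proves (13).

For (14), write $y=w+(y-w)$ with $w\in V$. Apply (13) with $\beta=1/2$ to the first part. For the second, use $\|(H-S)u\|\lesssim\|Hu\|+\tau^{\alpha-1}[u]_\alpha$. Then minimize over $w$. $\square$

### B.2 Proof of Theorem 5.2

Let $\mu\tau\le1$ and $\|f\|=\|g\|=1$. Put
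$$u=R_\mu f,\qquad v=R_\mu^*g,\qquad r=(H-S)u,\qquad r^*=(H^*-S^*)v.$$

If $\alpha>1/2$, the closed graph theorem and (2) give $[u]_\alpha\lesssim\|H^\alpha u\|\lesssim\mu^{\alpha-1}$. If $\alpha=1/2$, the bound $[u]_\alpha\le\mu^{\alpha-1}$ follows from $h[u]\le\operatorname{Re}\langle f,u\rangle\le1/\mu$. Similarly, $[v]_\beta^*\lesssim\mu^{\beta-1}$.

Since $\|Hu\|$ and $\|H^*v\|$ are at most $2$, inequality (14) and its adjoint version give
$$|\langle r,y\rangle|\lesssim\tau^{\alpha-1/2}\mu^{\alpha-1}|y|_H,\qquad|\langle r^*,y\rangle|\lesssim\tau^{\beta-1/2}\mu^{\beta-1}|y|_H.\tag{16}$$

The error $\xi=(\widetilde R_\mu-R_\mu)f$ solves $(\mu+S)\xi=r$. By (CF) and (11),
$$|\xi|_H^2\lesssim\operatorname{Re}\langle S\xi,\xi\rangle\le\operatorname{Re}\langle r,\xi\rangle.$$
Thus $|\xi|_H\lesssim\tau^{\alpha-1/2}\mu^{\alpha-1}$. Since $g=(\mu+S^*)v+r^*$, inequalities (13) and (16) yield
$$|\langle\xi,g\rangle|\le|\langle r,v\rangle|+|\langle\xi,r^*\rangle|\lesssim\tau^{\alpha+\beta-1}\mu^{\alpha+\beta-2}.$$
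Hence $\mu\|\widetilde R_\mu-R_\mu\|\lesssim(\mu\tau)^{\alpha+\beta-1}$. Apply (6), in which $\mu\tau=1/n$. $\square$

### B.3 Proof of Corollary 5.3

If $D(a_i)=V$ for some $i$, the closed graph theorem gives $h[v]\lesssim a_i[v]$. So $|x|_H\lesssim|x|_{A_i}$.

Now assume (RC$_1$), which is equivalent to $H$ being the operator sum. The closed graph theorem gives $\|A_ju\|\lesssim\|Hu\|$ on $D(H)$. For $u=(I+\tau H)^{-1}x$ we have $x-u=\tau Hu$, so
$$Q:=\operatorname{Re}\langle Hu,x\rangle=h[u]+\tau\|Hu\|^2\ge|x|_H^2.$$
For $w\in D(a_j)$, write $\langle A_ju,x\rangle=a_j(u,w)+\langle A_ju,x-w\rangle$. Minimizing over $w$ gives $|\langle A_ju,x\rangle|\lesssim Q^{1/2}|x|_{A_j}$. Summing over $j$ gives $Q\lesssim Q^{1/2}|x|_\Sigma$, which proves (CF).

The rates follow from Theorem 5.2 with $\alpha=1$. $\square$

### B.4 Proof of Theorem 5.5

By the closed graph theorem, $\|Bu\|+\|B^*u\|\lesssim\|Au\|$. The Heinz–Kato interpolation inequality then gives
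$$|\langle Bu,v\rangle|\lesssim a[u]^{1/2}a[v]^{1/2},\qquad u,v\in D(A).\tag{17}$$
So $H$ is sectorial. By maximality $H^*=A+B^*$, and the closed graph theorem gives $\|AR_\mu\|+\|AR_\mu^*\|\lesssim1$. The hypotheses are unchanged by taking adjoints, so it suffices to treat $F=e^{-\tau B}e^{-\tau A}$.

For $X\in\{A,B,B^*\}$ and $u,v\in D(A)$, Taylor's formula gives
$$\|(I-e^{-\tau X})u\|\lesssim\tau\|Au\|,\qquad|\langle(I-e^{-\tau X}-\tau X)u,v\rangle|\lesssim\tau^2\|Au\|\,\|Av\|.\tag{18}$$

For $x\in\mathcal H$, put $x'=(I+\tau A)^{-1}x$. Then $x-x'=\tau Ax'$ and $a[x']+\tau\|Ax'\|^2=|x|_A^2$. Split $x=x'+(x-x')$ and $y=y'+(y-y')$. By (17) and (18), the bounds of Lemma A.1(i)–(ii) hold for $e^{-\tau B}$, with $|\cdot|_A$ on the right.

Also $\|Fx\|\le\|e^{-\tau A}x\|$. By (10) and Lemma A.1, inequality (11) therefore holds with $|\cdot|_A$ in place of $|\cdot|_\Sigma$. Hence (6) holds.

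By (10) and (18), for $u,v\in D(A)$,
$$|\langle(H-S)u,v\rangle|\lesssim\tau\|Au\|\,\|Av\|,\qquad\|(H-S)u\|+\|(H^*-S^*)u\|\lesssim\|Au\|.$$
Splitting $y$ as above gives $|\langle(H-S)u,y\rangle|\lesssim\tau^{1/2}\|Au\|\,|y|_A$, and likewise for the adjoint. These are (13) and (16) with $\alpha=\beta=1$ and with $|\cdot|_A$ in place of $|\cdot|_H$. The argument following (16) now applies unchanged. $\square$

## C Necessity of compatibility

We prove Theorem 5.4. Theorem 5.2 shows that statement 3 implies statement 2, which implies statement 1. It remains to derive statement 3 from statement 1.

**Reduction to the Strang product.** Let $G$ be the Strang product, so that $0\le G\le I$. For $P\in\{e^{-\tau A},e^{-\tau B/2}\}$, Lemmas A.1 and A.2 give $\|(I-P)x\|^2\lesssim\langle(I-G)x,x\rangle$. By the spectral theorem,
$$\|(I-P)G^{n-1}\|=\|G^{n-1}(I-P)\|\lesssim n^{-1/2}.$$
Since
$$(e^{-\tau B}e^{-\tau A})^n=e^{-\tau B/2}G^{n-1}e^{-\tau B/2}e^{-\tau A},$$
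the $n$th powers of the two products differ by $O(n^{-1/2})$, uniformly in $\tau$. We may therefore take $F=G$. Then $S$ is self-adjoint and nonnegative.

Put $\rho=2\alpha-1$, $J=\mu R_\mu$ and $\widetilde J=\mu\widetilde R_\mu$. By (7) and $\mathcal E_n\to0$,
$$\|\widetilde J-J\|\le\varepsilon(\mu\tau),\qquad\text{where }\varepsilon(\kappa)\to0\text{ as }\kappa\to0.$$

Fix $x$ and $\tau$. Let $\nu$ be the spectral measure of $H$ at $x$, and set
$$\eta=\langle Sx,x\rangle,\qquad q(\mu)=\mu\langle(I-J)x,x\rangle=\int\frac{\mu s}{\mu+s}\,d\nu(s).$$
Then $q(1/\tau)=|x|_H^2$, the ratio $q(\mu)/\mu$ is nonincreasing, and $q'(\mu)=\|(I-J)x\|^2$. We will use
$$\frac{\mu s^\gamma}{\mu+s}\le\mu^\gamma,\qquad0\le\gamma\le1.\tag{19}$$

By (11), it suffices to prove $|x|_H^2\lesssim\eta$. We show that, up to an error of order $\eta$, regularity forces $q(\mu)$ to decay quickly as $\mu$ decreases, while norm convergence forces it to decay slowly.

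**Step 1: fast decay.** Let $\mu\tau\le1$ and $u=Jx$. By (19),
$$h[u]\le q(\mu),\qquad\|H^\alpha u\|^2\le\mu^\rho q(\mu),\qquad\|Hu\|^2\le\mu q(\mu).$$
Write $q(\mu)=\langle Hu,x\rangle=\langle Su,x\rangle+\langle(H-S)u,x\rangle$. By Cauchy–Schwarz and (11), the first term is $\lesssim q(\mu)^{1/2}\eta^{1/2}$ in modulus. By (14), the second is $\lesssim(\mu\tau)^{\rho/2}q(\mu)^{1/2}|x|_H$. Hence
$$q(\mu)\lesssim\eta+(\mu\tau)^\rho|x|_H^2.\tag{20}$$

**Step 2: slow decay.** For $f\in\mathcal H$ and $u=R_\mu f$, the variational formula for $(\mu+S)^{-1}$ and (13) give
$$\langle\widetilde R_\mu f,f\rangle\ge2\operatorname{Re}\langle f,u\rangle-\langle(\mu+S)u,u\rangle\ge\langle R_\mu f,f\rangle-C\tau^\rho\|H^\alpha R_\mu f\|^2.$$
By (19), $\mu H^{2\alpha}R_\mu^2\le\mu^\rho(I-J)$. With $\delta=C(\mu\tau)^\rho$, the operator
$$Z=\widetilde J-J+\delta(I-J)=(1+\delta)(I-J)-(I-\widetilde J)$$
is therefore nonnegative. Its norm is at most $\varepsilon+\delta$, where $\varepsilon=\varepsilon(\mu\tau)$. Since $I-\widetilde J\ge0$, it follows that
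$$\mu\|Zx\|^2\le(\varepsilon+\delta)\,\mu\langle Zx,x\rangle\le(\varepsilon+\delta)(1+\delta)\,q(\mu).$$
The spectral theorem for $S$ gives $\mu\|(I-\widetilde J)x\|^2\le\eta$. Using $(1+\delta)(I-J)x=Zx+(I-\widetilde J)x$, we obtain
$$\mu q'(\mu)\le2(\varepsilon+\delta)\,q(\mu)+2\eta.$$

Choose $\kappa\in(0,1]$, independent of $x$ and $\tau$, such that $2(\varepsilon+\delta)\le\rho/2$ whenever $\mu\tau\le\kappa$. Then $\mu^{-\rho/2}\big(q(\mu)+4\eta/\rho\big)$ is nonincreasing on $(0,\kappa/\tau]$.

**Step 3: conclusion.** For $0<\sigma\le\kappa$, Step 2 and (20) give
$$|x|_H^2\le\frac{q(\kappa/\tau)}{\kappa}\le\frac1\kappa\Big(\frac\kappa\sigma\Big)^{\rho/2}\Big(q(\sigma/\tau)+\frac{4\eta}\rho\Big)\le C_\kappa\big(\sigma^{-\rho/2}\eta+\sigma^{\rho/2}|x|_H^2\big).$$
Fix $\sigma$ so small that $C_\kappa\sigma^{\rho/2}\le1/2$. Absorbing the last term and using (11),
$$|x|_H^2\lesssim\eta\lesssim\big(|x|_A+|x|_B\big)^2,$$
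uniformly in $x$ and $\tau$. $\square$
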